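# Fixed-Point Iteration with Endogenous Residual-Memory Anchor: Selection and Its Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a firmly nonexpansive map whose fixed-point set $S$ satisfies an error bound with constant $\kappa$. Picard iteration converges linearly, but its limit is not determined by $S$. Halpern's iteration selects the projection $P_S(z_0)$ of its anchor, but its residuals need not be summable. We determine the best residual rate compatible with selection. A parameter-free iteration, whose anchor is built from past residuals, converges to $P_S(z_0)$ with residual $\mathcal O(k^{-3/2})$ at every point where $T$ is evaluated. A variant that uses $\kappa$ attains $\mathcal O(\sqrt\kappa\,k^{-3/2})$. This is optimal in both $k$ and $\kappa$. The matching lower bound holds for every local method, possibly randomized or of higher order, whose output is any function of $S$. For smooth convex minimization, the same construction gives a lower bound of order $k^{-4}$ on objective values, again for every selection rule.

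## 1. Introduction

### 1.1. Background and Motivation

Gradient descent, the proximal point method and Douglas–Rachford splitting all iterate a firmly nonexpansive map $T$ on a real Hilbert space $\mathcal H$ [2]. Suppose that $S=\operatorname{Fix}T$ is nonempty and that

$$\operatorname{dist}(x,S)\le\kappa\,\|x-Tx\|. \tag{1.1}$$

Then $x_{k+1}=Tx_k$ converges linearly. When $S$ contains several points, the limit depends on how $T$ behaves along the way.

The first issue is therefore *selection*. Halpern's iteration [3, 4] pulls every iterate toward a fixed anchor $z_0$ and converges to $P_S(z_0)$. Its residual is $\mathcal O(1/k)$ [5], which is optimal without an error bound [6]. Even under (1.1), no prescribed schedule that selects $P_S(z_0)$ makes the residuals summable (Proposition 3.1).

Izuchukwu, Obini, Yao and Zeng [1] proposed an accelerated gradient flow whose anchor moves, accumulating past gradients. They proved that it selects $P_S(z_0)$ when $S$ is affine. They asked about non-affine solution sets, about rates under error bounds, and about discrete algorithms.

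The second issue, which underlies those questions, is *speed*. Can a moving anchor select faster than a fixed one? Can any mechanism select while keeping the linear rate? We show that the answers are yes and no, and that the exact exponent is $3/2$.

### 1.2. Main Contributions

**(i)** We give a parameter-free iteration with a residual-memory anchor and one evaluation of $T$ per step. Under (1.1) it converges to $P_S(z_0)$, whether or not $S$ is affine, with residual $\mathcal O(k^{-3/2})$. With full memory it selects $P_S(z_0)$ even without (1.1) (Theorem 4.1).

**(ii)** An inner loop improves the bound to $C\sqrt\kappa\,\operatorname{dist}(z_0,S)\,k^{-3/2}$, with $C$ universal (Theorem 4.2).

**(iii)** In high dimension, no method whose output depends only on $S$ has a better order than $\sqrt{\kappa-1}\,k^{-3/2}$ (Theorem 5.1). The selection rule need not be continuous or come from a regularizer, and the method may approach its output arbitrarily slowly.

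**(iv)** For convex gradients, the same construction gives the lower bounds $k^{-2}$ for gradient norms and $k^{-4}$ for objective values. They also cover rules that depend on the objective near $S$, such as selection by flatness. A matching upper bound for this subclass is not treated here.

Residuals are measured at *all points where the problem is evaluated*, as along the trajectory of a flow. This convention is essential. Applying $T^k$ to the $k$-th Halpern iterate produces a separate point with geometrically small residual, but the underlying evaluations remain slow.

### 1.3. Organization

Section 2 constructs the iteration and defines selective methods. Section 3 discusses earlier work. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Model Construction

Let $\mathcal H$ be separable, and fix $z_0\in\mathcal H$, $R>0$ and $\kappa\ge1$. Write $G=I-T$. We consider two classes of problems.

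- $\mathcal T_\kappa$ consists of the firmly nonexpansive maps with $S\neq\emptyset$ and $\operatorname{dist}(z_0,S)\le R$ that satisfy (1.1) on $\mathcal H$.
- $\mathcal F_\kappa$ consists of the convex functions $F$ with $1$-Lipschitz gradient such that $T=I-\nabla F$ belongs to $\mathcal T_\kappa$.

The starting point is the phase relation $t\dot x+\lambda(x-z)=y$ of [1]. We take $\lambda=2$ and $y=-tG(x)$, and we choose the weights of the anchor's memory by feedback.

Set $x_0=z_0$. For $k\ge0$, let $g_k=Gx_k$ and $\bar x_k=x_k-g_k$, and define

$$H_k=\{p:\langle g_k,p-\bar x_k\rangle\le0\},\qquad W_k=\{p:\langle z_0-z_k,p-z_k\rangle\le0\}.$$

The iteration is

$$z_{k+1}=P_{Q_k}(z_0),\qquad x_{k+1}=\bar x_k+\frac{2}{k+2}\,(z_{k+1}-\bar x_k). \tag{2.1}$$

Here $Q_k=H_k\cap W_k$ (*short memory*) or $Q_k=H_0\cap\dots\cap H_k$ (*full memory*). The short-memory projection has a closed form.

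Firm nonexpansiveness gives $S\subset H_k$, and the characterization of projections gives $Q_k\subset W_{k+1}$. By induction, both versions satisfy

$$S\subset Q_k\subset H_k\cap W_k. \tag{2.2}$$

In both versions $z_0-z_k$ is a nonnegative combination of $g_0,\dots,g_{k-1}$.

For the lower bounds we allow much more general algorithms.

**Definition 2.1.** A *method* assigns to each problem and each random seed a sequence of queries $\xi_1,\xi_2,\dots\in\mathcal H$ and an output $\hat x\in\mathcal H$. These are jointly measurable, with problems carrying the $\sigma$-algebra generated by point evaluations. For each seed we require the following.

1. If two problems agree near each of the first $k\ge0$ queries made on one of them, then their $(k+1)$-st queries coincide.
2. If they agree near every query, then their outputs coincide.

The method is *selective* if $\hat x\in S$ almost surely on every problem, and if any two problems with the same $S$ give almost surely the same output.

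Such a method may know $\kappa$ and $R$, have unlimited memory, and use all existing derivatives at its queries. Its output may be the limit of the queries or of any auxiliary sequence.

## 3. Relations with Existing Methods

The first comparison is with a fixed anchor.

**Proposition 3.1.** *Let $\alpha_k\in[0,1)$ be prescribed, and let $x_0=z_0$ and $x_{k+1}=\alpha_kz_0+(1-\alpha_k)Tx_k$. Suppose that $x_k\to P_S(z_0)$ for every $T\in\mathcal T_2$ on $\mathbb R^2$. Then $\sum_k\|Gx_k\|=\infty$ for every constant map $T\equiv p\ne z_0$.*

*Proof.* Normalize $R=1$ and $z_0=(-1,0)$. Take $S=\{0\}\times[0,\infty)$, $H=\{(a,b):a+b\ge0\}$ and $T=\frac12(I+P_SP_H)$. This map belongs to $\mathcal T_2$. It never decreases the second coordinate, and $Tz_0=(-\frac12,\frac14)$.

The second coordinate of $x_k$, for $k\ge1$, is therefore at least $\frac14\prod_{i<k}(1-\alpha_i)$. Since $P_S(z_0)=0$, we need $\sum\alpha_k=\infty$. For a constant map, $\|Gx_{k+1}\|=\alpha_k\|z_0-p\|$. ∎

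The anchor update in (2.1) is Haugazeau's projection [7, 2], and its full-memory form is the shrinking projection of [8]. Replacing $2/(k+2)$ by $1$ gives Haugazeau's method. For that method, Pang [9] proved an $\mathcal O(1/k)$ gap in the projection problem under linear regularity.

Querying between an inner and an outer point is familiar from in-out cutting planes [10] and accelerated level methods [11]. Moving anchors for minimax problems appear in [12]. The new point here is that a weight of order $1/k$ preserves the $\mathcal O(1/k)$ gap while making the residuals summable.

For convex minimization, critical Tikhonov regularization combines selection with values $o(k^{-2})$ [13, 14]; see [15] for results under growth conditions. Song, Shi and Jiang [16] give sharp bounds for the bias of Tikhonov minimizers. Zhang, Chen, Xu and Zhang [17] show that, without an error bound, a prescribed selection problem has no uniform complexity bound for zero-respecting methods. None of these results excludes linear convergence for a different selection mechanism.

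Our lower bound uses Nemirovski's maximum of affine functions [18], its smoothing [19], and random hidden directions as in [20]. The treatment of arbitrary rules was suggested by the nonexistence of Lipschitz selectors of convex sets in infinite dimension [21].

| Method | Limit | Residual under (1.1) |
|---|---|---|
| Picard iteration | depends on $T$ | linear |
| Fixed anchor, prescribed schedule | $P_S(z_0)$ | not summable in general |
| Residual-memory anchor | $P_S(z_0)$ | $\mathcal O(k^{-3/2})$ |
| Any selective method | any function of $S$ | at best of order $k^{-3/2}$ |

## 4. Convergence, Selection, and Residual Estimates

In this section we translate so that $z_0=0$, and we take $x^\star=P_S(0)$ and $R=\|x^\star\|$. Set

$$\Gamma_k=R^2-\|z_k\|^2,\qquad I_n=\sum_{k=1}^nk\Gamma_k,\qquad A_k=\frac{k(k+1)}2,\qquad v_k=\frac2{k+2}(z_{k+1}-\bar x_k).$$

Then

$$x_{k+1}=\bar x_k+v_k,\qquad A_{k+1}x_{k+1}=A_k\bar x_k+(k+1)z_{k+1}. \tag{4.1}$$

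For later use, we analyze (2.1) with *arbitrary* vectors $g_k$ such that $S\subset H_k$. The inclusions (2.2) still hold.

### 4.1. Lyapunov Inequality

**Lemma 4.1.** *For $p\in H_k$,*

$$\|\bar x_k-p\|^2+\|g_k\|^2\le\|x_k-p\|^2. \tag{4.2}$$

*Moreover,*

$$\|z_k-x^\star\|^2\le\Gamma_k,\qquad \|z_{k+1}-z_k\|^2\le\Gamma_k-\Gamma_{k+1}, \tag{4.3}$$

$$A_n\|x_n-x^\star\|^2\le I_n,\qquad A_n\Gamma_n\le I_n. \tag{4.4}$$

*All the points $x_k,\bar x_k,z_k$ lie in the closed ball $B(x^\star,R)$.*

*Proof.* Inequality (4.2) restates $p\in H_k$. Likewise, $p\in W_k$ means $\|p-z_k\|^2\le\|p\|^2-\|z_k\|^2$. Taking $p=x^\star$ and $p=z_{k+1}$ gives (4.3).

By (4.1)–(4.3) and convexity,

$$A_{k+1}\|x_{k+1}-x^\star\|^2\le A_k\|x_k-x^\star\|^2+(k+1)\Gamma_{k+1}.$$

Summing gives the first part of (4.4). The remaining claims follow because $\Gamma_k$ is nonincreasing and $\Gamma_0=R^2$. ∎

The error bound enters through the following condition.

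**(E)** There are $\sigma\ge1$ and numbers $\delta_k\ge\operatorname{dist}(x_k,S)$ such that $\delta_0\le2R$ and $\delta_k\le\sigma\|g_k\|+\frac12\delta_{k-1}$ for $k\ge1$.

By (4.2), both $\|g_k\|$ and $\operatorname{dist}(\bar x_k,S)$ are then at most $\delta_k$.

Let $\omega=1/(16\sigma^2)$. Define reference points $r_k\in S$ and a phase variable $y_k$ by

$$r_0=x^\star,\qquad r_k=(1-\omega)r_{k-1}+\omega P_S\bar x_{k-1},\qquad y_k=\bar x_k-r_k-\omega^{-1}v_k.$$

These quantities are used only in the analysis. They show that the distance to $S$ is driven by the *variation* of the anchor force $v_k$.

**Proposition 4.1.** *Under (E), the energy $V_k=\|y_k\|^2+8\omega\delta_k^2$ satisfies*

$$V_k\le(1-\omega)V_{k-1}+2\omega^{-3}\|v_k-v_{k-1}\|^2,\qquad k\ge1. \tag{4.5}$$

*Proof.* Since $r_k$ and $z_{k+1}$ lie in $H_k$, we have $\langle g_k,\bar x_k-r_k\rangle\ge0$ and $\langle g_k,v_k\rangle\le0$. Hence $\langle g_k,y_k\rangle\ge0$.

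Substituting $x_k=\bar x_{k-1}+v_{k-1}$ and the recursion for $r_k$ gives

$$y_k+g_k=(1-\omega)y_{k-1}+\omega\Big[\bar x_{k-1}-P_S\bar x_{k-1}-\omega^{-2}(v_k-v_{k-1})\Big].$$

By convexity of the squared norm,

$$\|y_k\|^2+\|g_k\|^2\le(1-\omega)\|y_{k-1}\|^2+2\omega\delta_{k-1}^2+2\omega^{-3}\|v_k-v_{k-1}\|^2.$$

Condition (E) gives $8\omega\delta_k^2\le\|g_k\|^2+4\omega\delta_{k-1}^2$. Add the two inequalities and use $6\omega\le8\omega(1-\omega)$. ∎

### 4.2. Residual Estimates

**Proposition 4.2.** *Under (E) there is a constant $C$, depending only on $\sigma$, such that for all $n\ge1$,*

$$\sum_{k=1}^nk^4\delta_k^2\le CR^2n,\qquad \|x_n-x^\star\|\le\frac{CR}{n^{1/2}},\qquad \delta_n+\|x_{n+1}-x_n\|\le\frac{CR}{n^{3/2}}. \tag{4.6}$$

*Proof.* The constant $C$ may change from line to line.

*Step 1: the gaps $\Gamma_k$ control the distances $\delta_k$.* We have $V_0\le CR^2$. Unrolling (4.5) gives

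$$\delta_n^2\le C(1-\omega)^nR^2+C\sum_{k=1}^n(1-\omega)^{n-k}\|v_k-v_{k-1}\|^2.$$

Since $n\le k(1+n-k)$ for $1\le k\le n$, it follows that

$$n^2\delta_n^2\le CR^2+C\max_{1\le k\le n}k^2\|v_k-v_{k-1}\|^2, \tag{4.7}$$

$$\sum_{k=1}^nk^4\delta_k^2\le CR^2+C\sum_{k=1}^nk^4\|v_k-v_{k-1}\|^2. \tag{4.8}$$

Because $\|v_k\|\le4R/(k+2)$, inequality (4.7) yields $\|g_k\|\le\delta_k\le CR/k$.

Using $z_k-x_k=\frac{k-1}{k+1}(z_k-\bar x_{k-1})$, we compute

$$v_k-v_{k-1}=\frac{2}{k+2}\,(z_{k+1}-z_k+g_k)-\frac{6\,(z_k-\bar x_{k-1})}{(k+1)(k+2)}.$$

With (4.3), this gives

$$k^4\|v_k-v_{k-1}\|^2\le Ck^2(\Gamma_k-\Gamma_{k+1})+CR^2.$$

Summation by parts gives $\sum_{k=1}^nk^2(\Gamma_k-\Gamma_{k+1})\le2I_n$. Hence (4.8) becomes

$$\sum_{k=1}^nk^4\delta_k^2\le C(I_n+R^2n). \tag{4.9}$$

*Step 2: the distances control the gaps.* The affine function $h(x)=\langle x^\star,x-x^\star\rangle$ is $R$-Lipschitz and nonnegative on $S$. Therefore

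$$h(x_k)\ge-R\delta_k,\qquad h(\bar x_k)\le h(x_k)+R\delta_k.$$

Also $h(z_k)=-\frac12(\Gamma_k+\|z_k-x^\star\|^2)\le-\frac12\Gamma_k$. Applying $h$ to (4.1) and summing, we obtain

$$-RA_n\delta_n\le A_nh(x_n)\le R\sum_{k<n}A_k\delta_k-\tfrac12I_n.$$

Thus $I_n\le2R\sum_{k=1}^nk^2\delta_k$.

*Step 3: conclusion.* By the Cauchy–Schwarz inequality and (4.9),

$$I_n^2\le CR^2n\,(I_n+R^2n).$$

Hence $I_n\le CR^2n$. Now (4.9) gives the first estimate in (4.6), whose last term gives $\delta_n\le CRn^{-3/2}$. Inequality (4.4) gives the second estimate, together with $\Gamma_n\le CR^2/n$. Consequently $\|v_n\|\le CRn^{-3/2}$, and the identity $x_{n+1}-x_n=v_n-g_n$ finishes the proof. ∎

### 4.3. Anchor-Induced Selection on Arbitrary Solution Sets

**Theorem 4.1.** *Let $T$ be firmly nonexpansive with $S\ne\emptyset$, and run (2.1) with $g_k=x_k-Tx_k$.*

*(i) If (1.1) holds on $B(x^\star,R)$, then both versions satisfy*

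$$\|x_k-Tx_k\|\le\operatorname{dist}(x_k,S)\le C_\kappa R\,k^{-3/2},\qquad \|x_k-P_S(z_0)\|\le C_\kappa R\,k^{-1/2}.$$

*The trajectory has finite length.*

*(ii) With full memory, $x_k\to P_S(z_0)$ strongly even if no error bound holds.*

*Proof.* For (i), apply Proposition 4.2 with $\delta_k=\operatorname{dist}(x_k,S)$ and $\sigma=\kappa$.

For (ii), the sets $Q_k$ are nested. Hence $\|z_l-z_k\|^2\le\Gamma_k-\Gamma_l$ for $l\ge k$. So $z_k$ converges to a point $z_\infty$ that lies in every $H_k$ and has norm at most $R$. By (4.1) and (4.2),

$$A_n\|x_n-z_\infty\|\le\sum_{k=1}^nk\|z_k-z_\infty\|.$$

Thus $x_n\to z_\infty$, and (4.2) gives $g_n\to0$. Therefore $z_\infty\in S$, which forces $z_\infty=x^\star$. ∎

**Remark 4.1.** Let $F$ be convex and $L$-smooth, with $F-F^\star\ge\frac\mu2\operatorname{dist}(\cdot,S)^2$. Then $T=I-\nabla F/L$ satisfies (1.1) with $\kappa=2L/\mu$. The iteration selects $P_S(z_0)$ with $F(x_k)-F^\star=\mathcal O(k^{-3})$. By (4.6), the Cesàro means of $k^4(F(x_k)-F^\star)$ are bounded.

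### 4.4. Optimal Dependence on the Error-Bound Constant

We now construct vectors $g_k$ that satisfy (E) with a universal $\sigma$. Let $M=\lceil\kappa\rceil$. The algorithm keeps a running query $\xi$, initially $z_0$, and evaluates $T$ at each new value of $\xi$. Given $x_k$, stage $k$ has three phases.

**(a)** If $k\ge1$, repeat $M$ times: $\xi\leftarrow T\xi+(x_k-x_{k-1})/M$.

**(b)** Let $\xi^0$ be the current query. For $i=1,\dots,M$, set $\xi\leftarrow(\xi^0+i\,T\xi)/(i+1)$.

**(c)** Repeat $7M$ times: $\xi\leftarrow(x_k+M\,T\xi)/(M+1)$.

With the final $\xi$, let $\bar x_k$ be the projection of $x_k$ onto $\{p:\langle G\xi,p-\xi\rangle\le0\}$, and set $g_k=x_k-\bar x_k$. This set contains $S$, so $S\subset H_k$. Then apply (2.1).

Phase (b) is Halpern's iteration. For nonexpansive $T$ and $p\in S$, its iterates $\xi^i$ satisfy

$$\|\xi^i-p\|\le\|\xi^0-p\|,\qquad \|G\xi^i\|\le\frac{2\|\xi^0-p\|}{i+1},\qquad \|G\xi^i\|\le\|G\xi^0\|. \tag{4.10}$$

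The first inequality is immediate, and the second is Lieder's theorem [5]. The third is proved in Appendix A.

**Theorem 4.2.** *There is a universal constant $C$ such that, for every $T\in\mathcal T_\kappa$ and $j\ge1$, the $j$-th query of this algorithm satisfies*

$$\|\xi_j-T\xi_j\|\le C\sqrt\kappa\,R\,j^{-3/2},\qquad \|\xi_j-P_S(z_0)\|\le C\sqrt\kappa\,R\,j^{-1/2}.$$

*Proof.* In stage $k$ write $p_k=P_Sx_k$, $d_k=\|x_k-p_k\|$ and $\eta(\xi)=\|\xi+MG\xi-x_k\|$. Since $\langle G\xi,\xi-p_k\rangle\ge0$, every $\xi$ satisfies

$$\|\xi-p_k\|^2+M^2\|G\xi\|^2\le(d_k+\eta(\xi))^2. \tag{4.11}$$

Let $\eta_k$ be the value of $\eta$ at the last query of the stage. Put $\delta_k=d_k+\eta_k$, $\delta_{-1}=0$ and $D_k=d_k+2\delta_{k-1}$.

*Phase (a).* By (4.11), this phase starts within $\delta_{k-1}$ of $p_{k-1}$, with $M\|G\xi\|\le\delta_{k-1}$. Compare its $i$-th iterate with the point $p_{k-1}+\frac iM(p_k-p_{k-1})\in S$. Their distance grows by at most $(d_{k-1}+d_k)/M$ per step, so it stays at most $D_k$.

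The increments equal $(x_k-x_{k-1})/M-G\xi$, and their norms do not increase because $T$ is nonexpansive. Hence, throughout the phase,

$$M\|G\xi\|\le\delta_{k-1}+2\|x_k-x_{k-1}\|. \tag{4.12}$$

*Phase (b).* For $k\ge1$, the bound (4.12) persists by (4.10). For every $k\ge0$, the phase starts and stays within $D_k$ of $p_k$. It ends with $M\|G\xi\|\le2D_k$, and hence with $\eta(\xi)\le4D_k$.

*Phase (c).* Here $\eta(\xi)$ is $M+1$ times the step length, so it contracts by the factor $M/(M+1)$ at each step. Therefore $\eta_k\le2^{-7}\cdot4D_k=D_k/32$. By (4.11), both $\|\xi-p_k\|$ and $M\|G\xi\|$ are at most $5D_k$ throughout.

*Verification of (E).* At the last query, $x_k-\xi$ differs from $MG\xi$ by a vector of norm $\eta_k$. The definition of $g_k$ therefore gives $\|g_k\|\ge M\|G\xi\|-\eta_k$. By (1.1),

$$d_k\le\|x_k-\xi\|+\kappa\|G\xi\|\le2M\|G\xi\|+\eta_k\le2\|g_k\|+3\eta_k.$$

Consequently

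$$\delta_k\le2\|g_k\|+4\eta_k\le2\|g_k\|+\tfrac18\delta_k+\tfrac14\delta_{k-1}.$$

Since also $\delta_0\le2R$, condition (E) holds with $\sigma=3$.

*Counting queries.* For $k\ge1$, Proposition 4.2 and the bounds above show that each query of stage $k$ has residual at most $CRk^{-3/2}/M$. It also lies within $CRk^{-1/2}$ of $x^\star$. Its index satisfies $j\le18Mk$, and $M\le2\kappa$, so both claims follow.

In stage $0$ we have $j\le9M$. There the residual is at most $45R/j$, by (4.10) and the bound for phase (c), and the distance to $x^\star$ is at most $5R$. The claims follow again. ∎

## 5. A Speed Limit for Every Selection Rule

Put $q=\frac12$ for the class $\mathcal T_\kappa$ and $q=1$ for the class $\mathcal F_\kappa$.

**Theorem 5.1.** *Let $\kappa>1$, and consider any selective method on either class.*

*(i) There is a constant $C_\kappa$, independent of the method, with the following property. If $N\ge C_\kappa$ and $\dim\mathcal H\ge C_\kappa N^7$, then on some problem of the class, with probability at least $1/8$,*

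$$\|\xi_k-T\xi_k\|\ge\frac{\sqrt{\kappa-1}\,R}{16000}\,k^{-1-q}\quad\text{for some }k>N. \tag{5.1}$$

*(ii) Let $\dim\mathcal H=\infty$, and let $\gamma_k>0$ tend to zero. Then on some single problem of the class, with probability at least $1/8$,*

$$\limsup_{k\to\infty}\frac{k^{1+q}}{\gamma_k}\,\|\xi_k-T\xi_k\|=\infty.$$

The proof has three ingredients.

1. We build a set $S$, every point of which has a component of order $N^{-q}$ in at least half of many special directions.
2. Any one of these directions can be hidden for $N$ queries without changing $S$.
3. The method must then cover that distance, although a constraint may lie anywhere along the way. It cannot advance faster than its residual bound allows.

Throughout we normalize $z_0=0$ and $R=1$.

### 5.1. The Solution Sets

Let

$$\tau=\frac{N^{-2q}}{18},\qquad n=\Big\lceil\frac{1280}{(\kappa-1)\tau}\Big\rceil,\qquad \epsilon=\frac1{3\sqrt n},\qquad \nu=2500N^4.$$

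Take $N$ so large that the quantity inside the ceiling is at least $6$. Then $n\le26880N^{2q}/(\kappa-1)$, and so

$$\epsilon\ge\sqrt{\kappa-1}\,N^{-q}/500. \tag{5.2}$$

Let $E=(\mathbb R^\nu)^{N+1}$ and $X=E^n$. Write points of $X$ as $x=\epsilon(u_1(x),\dots,u_n(x))$. In each block $l$, let $w_{l,i}\in E$ be supported on the $i$-th factor, with entries $\pm\nu^{-1/2}$. These $N+1$ vectors are orthonormal. Define

$$\phi_{l,i}(u)=\sqrt N\langle u,w_{l,i}\rangle-\frac{N+1-i}N\quad(i\le N),\qquad \phi_{l,N+1}(u)=\langle u,w_{l,N+1}\rangle,$$

and let $\pi_l=\min_i\phi_{l,i}$. For $\vartheta\in[\frac14,1]$, set

$$U_l(\vartheta)=\big\{u:\ \|u\|\le3,\ \ \langle u,w_{l,i}\rangle\ge-N^{-1/2}\ (i\le N),\ \ \langle u,w_{l,N+1}\rangle\le\vartheta\big\}.$$

On this set $-3\le\pi_l\le\vartheta$. The value $\vartheta$ is attained at $\vartheta w_{l,N+1}+2N^{-1/2}\sum_{i\le N}w_{l,i}$.

An *instance* consists of the signs, an index $m\le n$ and a level $\vartheta$. For each instance define

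$$B=\{x:\ u_m\in U_m(\vartheta),\ \ u_l\in U_l(1)\text{ for }l\ne m\},\qquad s(x)=\frac34-\frac1n\sum_l\pi_l(u_l),$$

$$S=\{x\in B:s(x)\le0\},\qquad K=\Big\{x\in B:\ \frac1n\sum_{l\ne m}\pi_l(u_l)\ge\frac34-\frac2n\Big\}.$$

These are compact convex subsets of the unit ball, and $s$ is convex.

**Lemma 5.1.**

*(a) There is $x^\circ\in S$ with $s(x^\circ)\le-\frac18$. Moreover, $\operatorname{dist}(x,S)\le16\,s(x)_+$ for $x\in B$.*

*(b) We have $B\cap\{s\le1/n\}\subset K\subset\{s\le5/n\}$.*

*(c) If $\vartheta=1$, then $S$ does not depend on $m$. In that case each $x\in S$ satisfies $\langle u_l(x),w_{l,N+1}\rangle>\frac12$ for at least half of the indices $l$.*

*Proof.* Maximizing every $\pi_l$ gives a point with $s(x^\circ)\le-\frac14+\frac3{4n}\le-\frac18$. Let $x\in B$ with $s(x)>0$. Moving the fraction $s(x)/(s(x)+\frac18)$ of the way to $x^\circ$ reaches $S$. Since $\|x-x^\circ\|\le2$, this proves (a).

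Part (b) follows from $-3\le\pi_m\le1$. In (c), the numbers $\langle u_l,w_{l,N+1}\rangle$ are at most $1$ and their mean is at least $\frac34$. ∎

### 5.2. Existence and Uniqueness of the Maps

Let $\Lambda$ be the set of nonnegative arrays $\lambda=(\lambda_{l,i})$ whose row sums $\sum_i\lambda_{l,i}$ have a common value $|\lambda|\le1$. Put $b=1$ if $q=\frac12$, and $b=0$ if $q=1$. Define

$$\mathcal L(x,\lambda)=\frac34|\lambda|-\frac1n\sum_{l,i}\lambda_{l,i}\,\phi_{l,i}(u_l(x)),\qquad J(\lambda',\lambda)=\frac bn\sum_{i,j}\operatorname{sgn}(i-j)\,\lambda'_{m,i}\lambda_{m,j}.$$

Then $\max_{|\lambda|=t}\mathcal L(x,\lambda)=t\,s(x)$. The form $J$ is skew-symmetric, and $|J(\lambda',\lambda)|\le|\lambda'||\lambda|/n$.

For $x\in X$, consider the pairs $(p,\lambda)\in K\times\Lambda$ such that

$$p\ \text{ minimizes }\ \tau\mathcal L(\cdot,\lambda)+\tfrac12\|\cdot-x\|^2\ \text{ over }K, \tag{5.3}$$

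$$\lambda\ \text{ maximizes }\ \mathcal L(p,\cdot)-J(\cdot,\lambda)\ \text{ over }\Lambda. \tag{5.4}$$

**Lemma 5.2.** *Such a pair exists, and $p$ is unique. The map $Tx=p$ belongs to $\mathcal T_\kappa$, and $\operatorname{Fix}T=S$. If $b=0$, then $I-T=\nabla F$, where $F\in\mathcal F_\kappa$ is given by*

$$F(x)=\min_{p\in K}\Big\{\tau s(p)_++\tfrac12\|p-x\|^2\Big\}.$$

*Proof.* Existence follows from Kakutani's fixed-point theorem. By (5.3),

$$\langle x-p,p-p'\rangle\ge\tau\big(\mathcal L(p,\lambda)-\mathcal L(p',\lambda)\big)\qquad(p'\in K). \tag{5.5}$$

Let $(p',\lambda')$ correspond to $x'$. Add (5.5) to its counterpart and use (5.4) for both pairs. This gives

$$\langle(x-p)-(x'-p'),\,p-p'\rangle\ge-\tau\big(J(\lambda',\lambda)+J(\lambda,\lambda')\big)=0.$$

Uniqueness and firm nonexpansiveness follow. If $x\in S$, then $(x,0)$ is a solution, so $Tx=x$.

For the error bound, let $t=|\lambda|$. Comparing with $0$ in (5.4) gives $\mathcal L(p,\lambda)\ge0$, whereas $\mathcal L(x^\circ,\lambda)\le-t/8$. Taking $p'=x^\circ$ in (5.5) therefore yields

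$$t\le16\|x-p\|/\tau.$$

If $t=1$, Lemma 5.1(b) gives $s(p)\le5t/n$. If $t<1$, then $\lambda+(1-t)\lambda'\in\Lambda$ whenever $|\lambda'|=1$. So (5.4) forces $\mathcal L(p,\lambda')\le J(\lambda',\lambda)\le t/n$, that is, $s(p)\le t/n$. In both cases,

$$\operatorname{dist}(p,S)\le\frac{80t}n\le\frac{1280}{n\tau}\|x-p\|\le(\kappa-1)\|x-p\|.$$

This proves (1.1) with this set $S$, and hence $\operatorname{Fix}T=S$.

If $b=0$, then (5.3)–(5.4) describe a saddle point. So $T$ is the proximal map of $\tau s_++\iota_K$, where $\iota_K$ is the indicator function of $K$, and $F$ is its Moreau envelope. ∎

By uniqueness and compactness, $Tx$ and $F(x)$ depend continuously on $\vartheta$. The events considered below are therefore measurable.

### 5.3. Concealment of a Direction

We now drop the index $m$ from $u_m$, $w_{m,i}$, $\phi_{m,i}$ and $\lambda_{m,i}$. Let $\Pi_k$ be the projection of $E$ onto the factors $k,\dots,N+1$, and let $\beta=N^{-3/2}/25$.

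For $k\le N$, the *$k$-truncated problem* is (5.3)–(5.4) with two changes. We restrict $\Lambda$ by $\lambda_i=0$ for $i>k$. We also delete from $U_m(\vartheta)$ the constraints involving $w_i$ with $i\ge k$.

As before, this problem defines a unique map and, when $b=0$, a unique saddle value. Neither depends on $\vartheta$ or on $w_{k+1},\dots,w_{N+1}$.

**Lemma 5.3.** *Suppose that*

$$|\langle u(x),w_i\rangle|\le\beta\big(1+\|\Pi_ku(x)\|\big)\qquad\text{for all }i\ge k. \tag{5.6}$$

*Then every solution $(p,\lambda)$ of the $k$-truncated problem at $x$ solves (5.3)–(5.4), for every $\vartheta$. Moreover, $\langle u(p),w_{N+1}\rangle<\frac14$.*

*Proof.* Write $u=u(x)$ and $u^+=u(p)$. The constraints on block $m$ are separate from the others, and $\tau/(n\epsilon^2)=9\tau$. Hence $u^+$ is the projection of

$$u+9\tau\sqrt N\sum_{i\le k}\lambda_iw_i$$

onto the intersection of the ball of radius $3$ with half-spaces normal to $w_1,\dots,w_{k-1}$. The origin is strictly feasible, so the Karush–Kuhn–Tucker conditions give

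$$\Pi_ku^+=c\,\big(\Pi_ku+9\tau\sqrt N\lambda_kw_k\big)\qquad\text{for some }c\in(0,1].$$

Since $\|u^+\|\le3$ and $9\tau\sqrt N\le\frac12$, we have $c(1+\|\Pi_ku\|)\le5$. By (5.6),

$$|\langle u^+,w_i\rangle|\le5\beta\quad(i>k),\qquad -5\beta\le\langle u^+,w_k\rangle\le5\beta+9\tau\sqrt N\lambda_k.$$

As $5\beta=\frac15N^{-3/2}$, all deleted constraints hold. This proves (5.3) and the last claim.

For $i>k$, the same estimates give

$$\phi_k(u^+)-\phi_i(u^+)\le-\frac1N+10\sqrt N\beta+9\tau N\lambda_k=-\frac3{5N}+\frac{N^{1-2q}}2\lambda_k\le b\lambda_k.$$

The last inequality holds for both choices of $(q,b)$.

In the sums defining $\mathcal L(p,\lambda')-J(\lambda',\lambda)$, the coefficient of $\lambda'_i$ for $i>k$ is $-\frac1n(\phi_i(u^+)+b|\lambda|)$. The coefficient of $\lambda'_k$ is $-\frac1n(\phi_k(u^+)+b|\lambda|-b\lambda_k)$, which is at least as large. Moving mass from $i$ to $k$ therefore never lowers the objective, so (5.4) holds over all of $\Lambda$. ∎

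The skew term allows $\tau$ to be of order $N^{-1}$ instead of $N^{-2}$. This accounts for the different exponents in the two classes.

**Lemma 5.4.** *Draw all signs independently and uniformly, and run any method on the instance with $\vartheta=1$. Let $\mathcal G_k$ be the event that*

$$|\langle u(\xi_j),w_i\rangle|\le\beta\|\Pi_ju(\xi_j)\|\qquad\text{for all }j\le k\text{ and }i\ge j.$$

*Then $\mathbb P(\mathcal G_N)\ge\frac34$.*

*Proof.* Condition on the seed, on $m$ and on the other blocks. On $\mathcal G_{k-1}$, condition (5.6) at level $j$ holds in a neighborhood of $\xi_j$, for each $j<k$. By Lemma 5.3, the instance agrees there with its $j$-truncation.

Consider two sign choices in $\mathcal G_{k-1}$ that share $w_1,\dots,w_{k-1}$. By induction and Definition 2.1, they produce the same first $k$ queries. Thus, on $\mathcal G_{k-1}$, the vector $u(\xi_k)$ equals a function $a$ of $w_1,\dots,w_{k-1}$. Set $a=0$ where this leaves it undefined.

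The remaining signs are independent of $a$, so

$$\sum_{i\ge k}\mathbb E\big[\langle a,w_i\rangle^2\mid a\big]=\|\Pi_ka\|^2/\nu.$$

Chebyshev's inequality gives $\mathbb P(\mathcal G_{k-1}\setminus\mathcal G_k)\le1/(\nu\beta^2)=1/(4N)$. Sum over $k\le N$. ∎

### 5.4. The Cost of Reaching the Selected Point

**Proposition 5.1.** *Draw the signs, the index $m$ and the level $\vartheta\in[\frac14,\frac12]$ independently and uniformly. Every method that is selective on the family of all instances satisfies (5.1) with probability at least $1/8$.*

*Proof.* Let $\xi_k$ and $\hat x$ denote the queries and output of the *reference run*. This run uses the same signs, index and seed, but level $1$.

By selectivity and Lemma 5.1(c), $\hat x$ is almost surely the same for all $m$. The same lemma then shows that $\langle u(\hat x),w_{N+1}\rangle>\frac12$ with probability at least $\frac12$. By Lemma 5.4, the event

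$$\mathcal E=\mathcal G_N\cap\big\{\langle u(\hat x),w_{N+1}\rangle>\tfrac12\big\}$$

has probability at least $\frac14$. The reference run, and hence $\mathcal E$, is independent of $\vartheta$.

Write $T_\vartheta$ for the map at level $\vartheta$. Suppose that $\langle u(T_\vartheta x),w_{N+1}\rangle<\vartheta$. By continuity the same holds near $x$. The level constraint is then inactive in the convex problem (5.3). So the problems at levels $\vartheta$ and $1$ agree near $x$.

Let $k^*$ be the first index with

$$\langle u(T_\vartheta\xi_k),w_{N+1}\rangle=\vartheta.$$

The run at level $\vartheta$ makes the reference queries up to and including $\xi_{k^*}$. On $\mathcal E$, Lemma 5.3 gives $k^*>N$.

If $k^*=\infty$, the two runs have the same output. On $\mathcal E$ this output violates the level constraint, so it is not a solution. By Fubini's theorem, this case has probability zero.

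Now put $\rho_k=\frac q{16}N^qk^{-1-q}$, so that $\sum_{k>N}2\rho_k\le\frac18$. The level is uniform on an interval of length $\frac14$. Hence, conditionally on the reference run, with probability at least $\frac12$,

$$|\langle u(\xi_k),w_{N+1}\rangle-\vartheta|\ge\rho_k\qquad\text{for all }k>N.$$

With probability at least $\frac18$, we therefore have $N<k^*<\infty$ and

$$\|\xi_{k^*}-T_\vartheta\xi_{k^*}\|\ge\epsilon\,|\langle u(\xi_{k^*}),w_{N+1}\rangle-\vartheta|\ge\epsilon\rho_{k^*}.$$

By (5.2) and $q\ge\frac12$, this implies (5.1). ∎

*Proof of Theorem 5.1.* (i) We have $\dim X=n(N+1)\nu\le C_\kappa N^7$. Embed $X$ in $\mathcal H$, and extend each map by $x\mapsto T(P_Xx)$. For functions, use $F(P_Xx)+\frac12\|x-P_Xx\|^2$. The extended problems belong to the class.

Projecting the queries and the output onto $X$ gives a selective method on the instances, with residuals no larger. Apply Proposition 5.1, and then fix an instance by averaging.

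(ii) Let $t_j=2^{-j/2}$ for $j\ge1$. Choose increasing horizons $N_j\ge C_\kappa$ such that $\gamma_k\le t_j/j$ for $k>N_j$. Identify $\mathcal H$ with the orthogonal sum of the corresponding spaces $X_j$. Draw independent instances as in Proposition 5.1, and set

$$Tx=\big(t_jT_j(x^{(j)}/t_j)\big)_{j\ge1}.$$

For the class $\mathcal F_\kappa$, take $F(x)=\sum_jt_j^2F_j(x^{(j)}/t_j)$.

These objects are well defined because $\sum t_j^2=1$, $\|T_jx\|\le1$ and $0\le F_j(x)\le\frac12(1+\|x\|)^2$. Firm nonexpansiveness and (1.1) pass to scaled orthogonal sums, and the fixed points lie in the unit ball. The problem thus belongs to the class.

Condition on all components except the $j$-th. The $j$-th components of the queries and of the output, divided by $t_j$, form a selective method on the instances in $X_j$. So, with probability at least $\frac18$, some $k>N_j$ satisfies

$$\frac{k^{1+q}}{\gamma_k}\,\|\xi_k-T\xi_k\|\ge\frac{j\sqrt{\kappa-1}}{16000}.$$

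By the reverse Fatou lemma, infinitely many of these events occur with probability at least $\frac18$. Averaging fixes a single problem. ∎

**Corollary 5.1.** *Let $\dim\mathcal H=\infty$ and $\kappa>1$. Suppose that a deterministic method converges to a solution on every problem in $\mathcal T_\kappa$, or in $\mathcal F_\kappa$, with geometrically decaying residuals. The constants may depend on the problem. Then there are two problems with the same solution set on which its limits differ.*

*Proof.* Otherwise the method is selective, contradicting Theorem 5.1(ii) with $\gamma_k=1/k$. ∎

**Remark 5.1 (Convex minimization).** Since $F-F^\star\ge\frac12\|\nabla F\|^2$, Theorem 5.1 gives a lower bound of order $(\kappa-1)R^2k^{-4}$ on objective values.

In this class it suffices to require equal outputs for functions that *coincide near* their common solution set. Indeed, by Lemma 5.1(b), the function $\min\{F,\tau/n\}$ does not depend on $m$ when $\vartheta=1$. The proof uses equality of outputs only for these instances. The bound therefore also applies to rules based on the curvature of $F$ along $S$.

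## 6. Conclusion

Under a linear error bound, the optimal dimension-free residual rate of a selective fixed-point method is of order $\sqrt\kappa\,R\,k^{-3/2}$ for $\kappa\ge2$. A residual-memory anchor attains it, whereas a fixed anchor with a prescribed schedule cannot. No other selection rule can be implemented at a better order than the Euclidean projection.

The upper bound is uniform in $k$. The lower bound concerns a subsequence of queries, and it requires high dimension. Two questions remain open: the optimal exponent for nonexpansive maps under Hölder error bounds, and whether the factor $\sqrt\kappa$ can be attained without knowing $\kappa$.

## Appendix A. Proof of the Last Inequality in (4.10)

Let $\rho=\|G\xi^0\|$. We have $\xi^{i+1}-\xi^0=\frac{i+1}{i+2}(T\xi^i-\xi^0)$ and $\|T\xi^i-\xi^0\|\le\|\xi^i-\xi^0\|+\rho$. Induction gives

$$\|\xi^i-\xi^0\|\le\frac{i\rho}2,\qquad \|T\xi^i-\xi^0\|\le\frac{(i+2)\rho}2.$$

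For $i\ge1$,

$$\xi^{i+1}-\xi^i=\frac i{i+1}\big(T\xi^i-T\xi^{i-1}\big)+\frac{T\xi^i-\xi^0}{(i+1)(i+2)}.$$

A second induction gives $\|\xi^{i+1}-\xi^i\|\le\rho/2$. Hence

$$\|G\xi^i\|\le\|\xi^i-\xi^{i+1}\|+\frac{\|T\xi^i-\xi^0\|}{i+2}\le\rho.\qquad∎$$
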